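\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The zero-entropy formula for generalized minimum dominating sets at large degree and small relative threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a graph with weighted edges, a generalized dominating set is a vertex set that sends a total weight of at least $\theta$ to every outside vertex. Xu and Zhou estimated the minimum size of such a set in a random graph as the point where a replica-symmetric entropy vanishes. We prove that this criterion, in its Gaussian form, is exact in the limit of large degree, provided that $\theta$ is a sufficiently small fixed fraction $\rho$ of the mean weight received by a vertex. The weights lie in $[0,1]$, are independent and identically distributed over vertex pairs, and have variance comparable to their mean. The two weights of an edge are exchangeable and may have any correlation. On $N$ vertices the minimum size is $\rho N+(K_*+o(1))W$, where $W$ is an explicit scale, of order $N/\sqrt c$ at mean degree $c$, and $K_*$ is the zero of an explicit entropy function. The same function counts the dominating sets in a range of sizes above the minimum. The constant $K_*$ is strictly larger than its first-moment value, and it increases strictly with the correlation between the two weights of an edge.
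\end{abstract}

\section{Introduction}
\label{sec.intr}

The minimum dominating set (MDS) problem asks for a smallest vertex set that contains a neighbor of every outside vertex \cite{HHS}. On random graphs it has been studied by the cavity method \cite{ZHZ} and by moment methods, which locate the minimum very precisely when the graph is not too sparse \cite{GLS,BWZ}. Motivated by text summarization, Xu and Zhou \cite{XZ} introduced a generalized MDS problem, in which each edge carries a pair of weights and each outside vertex must collect a total weight $\theta$ from the set. For unit weights this is the classical $k$-domination problem \cite{FJ}. They wrote down a replica-symmetric (RS) mean field theory and took the density at which the RS entropy vanishes as the MDS density. Their evidence was numerical. Such a criterion can fail, because replica symmetry may break while the entropy is still positive.

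The best known model in which the zero-entropy criterion is exact is the Ising perceptron \cite{KM}. Its capacity at zero margin was established by Ding and Sun \cite{DS} and Huang \cite{Huang} under numerical conditions, whose verification is reported in \cite{Shmalo}. Its RS free energy is known at small constraint density \cite{BNSX}, and a variational formula at positive temperature is given in \cite{OAI}. In these works the constraints are independent. For a symmetric matrix, the optimal constant for friendly bisections was found, with numerical assistance, in \cite{MSS,DGZ}; there the first moment gives the right answer. The generalized MDS problem has neither simplification. Each vertex is both a variable and a constraint, the two weights of an edge are correlated, and the first moment gives a wrong answer.

In the present work we prove the zero-entropy criterion for the generalized MDS problem when the degree diverges, however slowly, and $\theta$ is a small fixed fraction $\rho$ of the mean weight received by a vertex. In the language of \cite{XZ}, the summary is then a small fraction of a long document. The leading term $\rho N$ of the MDS size reflects only the law of large numbers, and the optimization is visible in the next term. We determine this term, together with the entropy curve that ends at it (Theorem~\ref{thm.main}). As far as we know the result is new even for $k$-domination in $G(N,1/2)$. The proof uses no numerical computation, but it does not give an explicit value for the admissible range of $\rho$.

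We follow Bolthausen \cite{Bol14,Bol19} and Ding and Sun \cite{DS} in computing moments conditionally on a message-passing iteration. The usual obstacle to the upper bound is an optimization over the span of all the iterates (see \cite{BNSX,Huang}). We add geometrically decreasing noise to the iteration and show that all $L^p$ norms are then comparable on this span, which reduces the optimization to a Taylor expansion. Noise was used earlier to make such iterations non-degenerate \cite{BMN}. We pass from Gaussian to general weights by the Lindeberg method \cite{Cha}, in the spirit of \cite{DMS,DGZ}, and we remove the last violated constraints by a multi-stage procedure modeled on that of Kim and Roche \cite{KR}.

We define the ensemble in Sec.~\ref{sec.model} and state the mean field theory and the theorem in Sec.~\ref{sec.mft}. The noisy iteration is described in Sec.~\ref{sec.mp} and is used in Sec.~\ref{sec.gauss} to compute the entropy of a Gaussian model. We return to weighted graphs in Sec.~\ref{sec.app} and conclude in Sec.~\ref{sec.conc}.

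\section{Constraints and a random graph ensemble}
\label{sec.model}

We consider $N$ vertices. Each pair $i<j$ carries two weights $(w_{i,j},w_{j,i})\in[0,1]^2$, both zero if the edge is absent. Different pairs are independent and have the same distribution, which is invariant under exchange of the two weights and may depend on $N$. Let $\mu$ and $\nu^2$ be the mean and the variance of $w_{i,j}$, and let $\eta_N$ be the correlation coefficient of $w_{i,j}$ and $w_{j,i}$. We assume that
\begin{equation}
\label{eq.ass}
N\mu\to\infty,\qquad \liminf \nu^2/\mu>0,\qquad \eta_N\to\eta\in[-1,1].
\end{equation}
The threshold is $\theta=\rho N\mu$ with $\rho$ fixed. A set $\Gamma$ is \emph{dominating} if $\sum_{i\in\Gamma}w_{i,j}\ge\theta$ for every $j\notin\Gamma$. Supersets of dominating sets are dominating. We denote by $\Omega(k)$ the number of dominating sets of size $k$, and by $\gamma$ the smallest $k$ with $\Omega(k)>0$.

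Let us describe $\Gamma$ by a configuration $\sigma\in\{0,1\}^N$, and call vertex $j$ occupied if $\sigma_j=1$ and empty otherwise. We put $G_{jj}=0$ and
\begin{equation}
\label{eq.scale}
G_{ji}=\frac{w_{i,j}-\mu}{\nu\sqrt N},\qquad y=\frac{G\sigma}{\sqrt\rho},\qquad
W=\frac{\nu\sqrt{\rho N}}{\mu},\qquad b=\frac1{\nu\sqrt N}.
\end{equation}
Then $|G_{ji}|\le b$, $N^{-1/2}\le b\to0$, and $W$ is of order $Nb$. A set of size $\rho N+KW$ is dominating if and only if
\begin{equation}
\label{eq.constr}
y_j\ge-K\quad\text{at every empty vertex } j .
\end{equation}
We call $d_j=(1-\sigma_j)\max(0,-K-y_j)$ the \emph{deficit} of $j$ at level $K$.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\ent$ is the binary entropy, and ``whp'' means with probability tending to one as $N\to\infty$.

\section{Replica-symmetric mean field theory}
\label{sec.mft}

\subsection{Thermodynamic quantities}

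The theory has a chemical potential $\lambda$ and three overlaps $q,r,u$, with $q,r\ge0$ and $u^2\le qr$. Let $(\omega,h)$ be centered Gaussian with
\[
\E\omega^2=q,\qquad \E h^2=r,\qquad \E\omega h=\eta u .
\]
With $v=1-q$ and $\kappa=(K+\omega)/\sqrt v$ we define
\begin{equation}
\label{eq.site}
z=e^{\lambda+h}+\Phi(\kappa),\qquad
m=\partial_h\ln z=\frac{e^{\lambda+h}}{z},\qquad
n=\partial_\omega\ln z=\frac{\varphi(\kappa)}{\sqrt v\,z}.
\end{equation}
The two terms of $z$ are the weights of an occupied vertex and of a satisfied empty vertex. They arise from the two terms of the marginal in Eq.~(2) of \cite{XZ} when the sums over neighbors are replaced by Gaussian variables. This replacement is formal and plays no role in the proofs. The self-consistent equations and the entropy density are
\begin{gather}
\E m=\rho,\qquad \E m^2=\rho q,\qquad \E n^2=\rho r,\qquad \E mn=\rho u,\label{eq.rs}\\
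s(K)=\E\ln z-\lambda\rho-\tfrac12\rho rv+\tfrac12\eta\rho u^2 .\label{eq.s}
\end{gather}
Let $L=\ln(1/\rho)$ and define $K_0$ by $\Phi(-K_0)=2\rho L$.

\begin{proposition}
\label{prop.rs}
For all sufficiently small $\rho$, all $K\ge K_0$ and all $\eta\in[-1,1]$, Eq.~\eqref{eq.rs} has a unique solution with $q+r\le\sqrt\rho$. The resulting function $s$ is continuous in $(\rho,K,\eta)$, strictly increasing in $K$, strictly decreasing in $\eta$, and satisfies
\begin{equation}
\label{eq.ann}
s(K)<\ent(\rho)+(1-\rho)\ln\Phi(K).
\end{equation}
It has a unique zero $K_*=K_*(\rho,\eta)>K_0$, and $\Phi(-K_*)=\rho(L+1)+O(\rho^{3/2})$.
\end{proposition}

\subsection{Results on random graphs}

\begin{theorem}
\label{thm.main}
There is an absolute constant $\rho_*>0$ such that the following holds for every fixed $\rho\in(0,\rho_*)$ and every ensemble satisfying \eqref{eq.ass}, with threshold $\theta=\rho N\mu$.
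\begin{itemize}
\item[(i)] $(\gamma-\rho N)/W\to K_*(\rho,\eta)$ in probability.
\item[(ii)] If $K_*<K<\rho^{-1/4}$ and $k=\rho N+(K+o(1))W$, then $N^{-1}\ln\Omega(k)\to s(K)$ in probability.
\end{itemize}
\end{theorem}

For a fixed set the constraints are independent, so by the central limit theorem the right side of \eqref{eq.ann} is the limit of $N^{-1}\ln\E\Omega(k)$. The first moment therefore underestimates $\gamma$ by a positive multiple of $W$.

As an example, take $\rho<\rho_*$ and an Erd\H{o}s--R\'enyi graph of mean degree $c$, with $c\to\infty$ and $c=o(N)$. Let the weights $(w,w')$ of an edge have a fixed non-zero exchangeable distribution. Then
\[
\frac\gamma N=\rho+\bigl(K_*(\rho,\eta)+o(1)\bigr)\frac{\sqrt{\E w^2}}{\E w}\sqrt{\frac\rho c},
\qquad \eta=\frac{\E ww'}{\E w^2}.
\]
Since $c$ may diverge arbitrarily slowly, this also holds in the limit $N\to\infty$ followed by $c\to\infty$.

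For the unweighted graph $G(N,p)$ with $Np\to\infty$ and $p$ bounded away from $1$, the $\lceil\rho Np\rceil$-domination number is
\[
\rho N+\bigl(K_*(\rho,1)+o(1)\bigr)\sqrt{\rho N(1-p)/p}.
\]
A uniformly random tournament, directed graph and undirected graph all have $W=\sqrt{\rho N}$, but they have three different constants $K_*(\rho,-1)<K_*(\rho,0)<K_*(\rho,1)$.

\subsection{Solution of the self-consistent equations}

From now on $\rho$ is smaller than a suitable absolute constant. For a random variable $Y$ and a number $B\ge0$ we write $Y\prec B$, or $Y=\Op(B)$, if
\[
\|Y\|_p\le C_{p,\epsilon}\,\rho^{-\epsilon}B\qquad\text{for all }p<\infty,\ \epsilon>0,
\]
with constants that depend only on $p$ and $\epsilon$. By H\"older's inequality such bounds can be multiplied. Put $\ell(\omega,v)=\ln\Phi(\kappa)$. Direct differentiation gives
\begin{equation}
\label{eq.id}
\begin{gathered}
\partial_hm=m(1-m),\qquad \partial_\omega m=\partial_hn=-mn,\qquad (1-m)\partial_\omega\ell=n,\\
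(1-m)\partial_v\ell=\partial_v\ln z=\tfrac12(\partial_\omega n+n^2).
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem.der}
Let $K\ge K_0$, $|\lambda+L|\le1$ and $1-\rho^{1/4}\le v\le1$. Let $\omega,h\prec\rho^{1/4}$ be any random variables. Then $\ell$, $\ln z$ and their partial derivatives of any fixed order are $\Op(\rho)$.
\end{lemma}

\begin{proof}
If $|\omega|+|h|\le1/L$, then $\kappa\ge K_0-1/L$. In that case $e^{\lambda+h}$ and each $\kappa^a\varphi(\kappa)$ are $O(\rho L^C)$, and so are the quantities in the lemma. Everywhere these quantities are at most $C(1+|\omega|+|h|)^C$. By Markov's inequality the event $|\omega|+|h|>1/L$ has probability $O(\rho^A)$ for every $A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.rs}]
Let $\cQ$ be the convex set of positive semidefinite matrices $Q=\bigl(\begin{smallmatrix}q&u\\u&r\end{smallmatrix}\bigr)$ of trace at most $\sqrt\rho$. By Gaussian integration by parts, the derivative of $\E f(\omega,h)$ along a path in $\cQ$ is
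\begin{equation}
\label{eq.price}
\tfrac12\dot q\,\E\partial_\omega^2f+\eta\dot u\,\E\partial_\omega\partial_hf+\tfrac12\dot r\,\E\partial_h^2f .
\end{equation}
For $Q\in\cQ$ the mean $\E m$ increases strictly with $\lambda$, and it equals $e^\lambda(1+\Op(\rho^{1/4}))$ when $|\lambda+L|\le1$. So $\E m=\rho$ determines a value $\lambda(Q)$ in this range. At that value $\partial_\lambda\E m\ge\rho/2$, hence $\lambda(Q)$ has Lipschitz constant $\Op(1)$.

By Lemma~\ref{lem.der} and \eqref{eq.price}, both the values and the Lipschitz constant of the map $Q\mapsto\rho^{-1}\E(m,n)^{\mathsf T}(m,n)$ are $\Op(\rho)$. The map is thus a contraction of $\cQ$, and it remains one if $\lambda$ and $v$ are frozen at their fixed-point values. Its fixed point has $q,r,u\prec\rho$ and is locally Lipschitz in the parameters.

By \eqref{eq.id} and \eqref{eq.price}, Eq.~\eqref{eq.rs} makes the right side of \eqref{eq.s} stationary in $\lambda,q,r,u$. Therefore
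\[
\partial s/\partial K=\E n>0,\qquad \partial s/\partial\eta=-\rho u^2/2<0 .
\]
To prove \eqref{eq.ann}, multiply the covariance of $(\omega,h)$ by $t\in[0,1]$ and use $v=1-tq$ in \eqref{eq.site}. Replace the last two terms of \eqref{eq.s} by $t\rho(\eta u^2-r(1-q))/2$. The contraction and the stationarity persist. At $t=0$ we obtain the right side of \eqref{eq.ann}, and the derivative in $t$ is $-\rho(qr+\eta u^2)/2$. This is negative for $t>0$, because $n/m$ is not constant and so $u^2<qr$.

Finally, $\ln z=e^{\lambda+h}-\Phi(-\kappa)+\Op(\rho^2)$ and $m=e^{\lambda+h}+\Op(\rho^2)$. Also $\E\Phi(-\kappa)=\Phi(-K)$, since $q+v=1$. Hence $\lambda=-L+\Op(\rho)$ and
\begin{equation}
\label{eq.sapprox}
s(K)=\rho(L+1)-\Phi(-K)+\Op(\rho^2).
\end{equation}
The statements about $K_*$ follow.
\end{proof}

\section{Message passing with noise}
\label{sec.mp}

In this section and the next, $K_0\le K\le\rho^{-1/4}$ and $\lambda,q,r,u,v$ have their RS values.

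\subsection{The space of messages}

Let $(\xi_a,\bar\xi_a)$, $a\ge1$, be pairs of standard normal variables with correlation $\eta$, and let $\zeta_t$, $t\ge0$, be standard Gaussian vectors in $\mathbb R^2$. All these pairs and vectors are independent. An orthonormal sequence $e_1,e_2,\dots$ in $L^2$ is \emph{predictable} if each $e_a$ is a function of the $\zeta$'s and of the pairs with index smaller than $a$. On its closed span $U$ we have two linear isometries, $\Lambda e_a=\xi_a$ and $\bar\Lambda e_a=\bar\xi_a$. Their adjoints are $\Lambda^*Y=\sum_a\E[Y\xi_a]e_a$ and $\bar\Lambda^*Y=\sum_a\E[Y\bar\xi_a]e_a$.

\begin{lemma}
\label{lem.space}
There are a predictable orthonormal sequence and a pair $(\omega,h)$ with the RS distribution such that the variables $m,n$ of \eqref{eq.site} belong to $U$, and
\begin{gather}
\omega=\Lambda m/\sqrt\rho,\qquad h=\bar\Lambda n/\sqrt\rho,\label{eq.tap}\\
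Y\prec\|Y\|_2\quad\text{for every }Y\in U .\label{eq.hyper}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The iteration.} Let $F(\omega,h)=(m,n)/\sqrt\rho$, and for $f=(f_1,f_2)\in U^2$ let $\cG f=(\Lambda f_1,\bar\Lambda f_2)$. Starting from $f^{-1}=0$, define
\[
f^t=F(\cG f^{t-1})+\varepsilon_t\zeta_t,\qquad \varepsilon_t=2^{-t}\sqrt\rho .
\]
After each step we apply the Gram--Schmidt procedure to the two components of $f^t$, obtaining $e_{2t+1}$ and $e_{2t+2}$. The fresh noise guarantees linear independence, and the sequence is predictable.

The map $\cG$ is an isometry with Gaussian values. By Lemma~\ref{lem.der}, $F$ and its first two derivatives at $\cG f$ are $\Op(\sqrt\rho)$ whenever $\|f\|_2\le\rho^{1/4}$. On this ball the map $f\mapsto F(\cG f)$ therefore has Lipschitz constant at most $\rho^{1/4}$. By induction $\|f^t\|_2\le\rho^{1/4}$, and the normalized differences $D^t=(f^t-f^{t+1})/\varepsilon_t$, $t\ge0$, have $\|D^t\|_2\le3$.

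Thus $f^t$ converges to a solution of $f=F(\cG f)$, with $\|f^t-f\|_2\le6\varepsilon_t$. The Gram matrix of $f$ is a fixed point in $\cQ$ of the map with frozen $\lambda$ and $v$, so it is the RS matrix. Setting $(\omega,h)=\cG f$ gives \eqref{eq.tap}.

\emph{The span of the differences.} With $D^{-1}=0$, Taylor's formula gives
\[
D^t=\zeta_t-\tfrac12\zeta_{t+1}+2F'(\omega,h)\,\cG D^{t-1}+\Op(2^{-t}\sqrt\rho).
\]
Fix $T$ and let $B$ be the maximum of $\|\sum_{t\le T}a_tD^t\|_2$ over real coefficients with $\sum a_t^2\le1$. The matrix $F'(\omega,h)$ does not depend on $t$, so for such coefficients
\[
\sum_{t\le T} a_tD^t=\sum_{t\le T} a_t\bigl(\zeta_t-\tfrac12\zeta_{t+1}\bigr)+\Op\bigl(\sqrt\rho\,(B+1)\bigr).
\]
When $\sum a_t^2=1$, each component of the first sum on the right has $L^2$ norm between $1/2$ and $3/2$. It follows that $B\le3$, uniformly in $T$. Consequently every finite linear combination $Y_1$ of components of the $D^t$ has the form
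\begin{equation}
\label{eq.Y1}
Y_1=Z+\Op(\sqrt\rho\,\|Z\|_2),\qquad Z\text{ linear in the }\zeta\text{'s}.
\end{equation}

\emph{The span of $m$ and $n$.} The ratio $n/m$ is a constant multiple of $e^{J}$, where
\[
J=-K\omega/v-(\omega^2-q)/(2v)-h .
\]
This is a centered quadratic polynomial in Gaussian variables. Hence $\|J\|_p\le C_p\|J\|_2$, and $\|J\|_2\prec\rho^{1/4}$ because $K\le\rho^{-1/4}$. The $L^p$ norms of $e^J$ are bounded, since the quadratic term of $J$ is negative.

Now use $|e^J-1-J|\le J^2(1+e^J)$ and $m=\rho(1+\Op(\sqrt\rho))$. They show that every $Y_0\in\operatorname{span}(m,n)$ equals $a+a'J+\Op(\rho^{1/4}\|a+a'J\|_2)$ for some numbers $a,a'$. Therefore $Y_0\prec\|Y_0\|_2$.

\emph{The whole space.} Since $f^t=f+\sum_{t'\ge t}\varepsilon_{t'}D^{t'}$, the sums $Y=Y_0+Y_1$ are dense in $U$. The variable $Y_0$ is a function of $(\omega,h)$ and is therefore independent of the $\zeta$'s. So \eqref{eq.Y1} gives $\E YZ\ge\|Z\|_2^2/2$, that is, $\|Z\|_2\le2\|Y\|_2$. Then $\|Y_0\|_2\le4\|Y\|_2$ as well. This proves \eqref{eq.hyper} for such sums, and Fatou's lemma extends it to $U$.
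\end{proof}

Gaussian integration by parts with \eqref{eq.id} and \eqref{eq.tap} yields the Onsager terms
\begin{equation}
\label{eq.ons}
\bar\Lambda^*m=\sqrt\rho\,(vn-\eta um),\qquad
\Lambda^*n=\rho^{-1/2}(\E\partial_\omega n)\,m-\eta\sqrt\rho\,un .
\end{equation}

\subsection{Decomposition of a Gaussian matrix}

Let $g$ be the centered Gaussian $N\times N$ matrix with $\E g_{ij}g_{kl}=(\delta_{ik}\delta_{jl}+\eta\delta_{il}\delta_{jk})/N$. Its law is invariant under orthogonal conjugation. We can write $g=aA+a'A^{\mathsf T}$, where $a^2+a'^2=1$ and $A$ has independent entries. So the operator norm of $g$ is at most $3$, except with exponentially small probability.

On $\mathbb R^N$ we use the product $\langle x,x'\rangle=N^{-1}\sum_jx_jx_j'$ and its norm $\|\cdot\|$. For vectors, $o(1)$ refers to this norm. If $e$ is a unit vector and $P_e$ projects onto its orthogonal complement, then by invariance $g$ has the law of
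\begin{equation}
\label{eq.one}
\chi\,e\langle e,\cdot\rangle+P_e\xi\,\langle e,\cdot\rangle+e\langle P_e\bar\xi,\cdot\rangle+P_eg'P_e .
\end{equation}
Here $\chi$ is centered normal with variance $(1+\eta)/N$, the pairs $(\xi_j,\bar\xi_j)$ are standard normal with correlation $\eta$, and $g'$ is a copy of $g$. All of these are independent.

Let us attach to each vertex an independent copy of the probability space of Lemma~\ref{lem.space}. Every random variable on that space then becomes a vector in $\mathbb R^N$, which we denote by the same letter.

\begin{lemma}
\label{lem.dec}
Fix $T$, and let $P$ project onto the orthogonal complement of the vectors $e_1,\dots,e_T$. There is a coupling under which
\begin{equation}
\label{eq.dec}
g=\sum_{a\le T}\bigl(\xi_a\langle e_a,\cdot\rangle+e_a\langle\bar\xi_a,\cdot\rangle\bigr)+Pg'P+o(1),
\end{equation}
where $g'$ is a copy of $g$ independent of the vertex variables, and the error tends to zero in operator norm, in probability.
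\end{lemma}

\begin{proof}
Orthonormalize the vectors $e_a$ in $\mathbb R^N$. By the law of large numbers the resulting vectors satisfy $\hat e_a=e_a+o(1)$. Apply \eqref{eq.one} to $\hat e_1$, then to $\hat e_2$ inside the complement of $\hat e_1$, and so on. At step $a$ we may use $(\xi_a,\bar\xi_a)$, because by predictability it is independent of $\hat e_1,\dots,\hat e_a$ and of the earlier steps. For the same reason the projections of $\xi_a$ and $\bar\xi_a$ on $\hat e_1,\dots,\hat e_a$ are $o(1)$. The variables $\chi$ are also $o(1)$.
\end{proof}

The Gaussian vectors produced by $Pg'P$ are degenerate in finitely many directions. The next lemma restores these directions. We write $B^\varepsilon$ for the $\varepsilon$-neighborhood of a set $B\subset\mathbb R^N$.

\begin{lemma}
\label{lem.shift}
Let $X$ be a standard Gaussian vector, $\cV$ a subspace of bounded dimension, and $X^\perp$ the projection of $X$ on $\cV^\perp$. Let $\psi\in\cV$ with $\|\psi\|=O(1)$, and let $N^{-1/2}\le\varepsilon\to0$. Then
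\begin{align}
\Prob(X^\perp+\psi\in B)&\le e^{N\|\psi\|^2/2+o(N)}\,\Prob(X\in B^\varepsilon),\label{eq.up}\\
\Prob(X^\perp+\psi\in B^\varepsilon)&\ge e^{N\|\psi\|^2/2-o(N)}\,\Prob\bigl(X\in B,\ \|X-X^\perp-\psi\|\le\varepsilon\bigr).\label{eq.low}
\end{align}
For two standard Gaussian vectors with coordinatewise correlation $R$, where $|R|\le1/10$, and two shifts $\psi,\psi'\in\cV$, the bound \eqref{eq.up} holds with $\|\psi\|^2$ replaced by
\[
\bigl(\|\psi\|^2+\|\psi'\|^2-2R\langle\psi,\psi'\rangle\bigr)/(1-R^2).
\]
\end{lemma}

\begin{proof}
The event $\|X-X^\perp-\psi\|\le\varepsilon$ is independent of $X^\perp$ and has probability $e^{-N\|\psi\|^2/2+o(N)}$. Both bounds follow. For two vectors use the bivariate normal density.
\end{proof}

\section{Entropy of the Gaussian model}
\label{sec.gauss}

In this section $y=g\sigma/\sqrt\rho$, and all configurations have a given size $k=\rho N+o(N)$. We say that a family of vertex constraints holds \emph{approximately} if each holds up to an error $\varepsilon_N$, apart from at most $\varepsilon_NN$ exceptions, where $\varepsilon_N\to0$. Up to a change of $\varepsilon_N$, this property is unaffected by adding an $o(1)$ vector to $y$.

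\begin{proposition}
\label{prop.gauss}
(a) For any sequence $\varepsilon_N\to0$, whp at most $e^{N(s+o(1))}$ configurations satisfy \eqref{eq.constr} approximately.

(b) If $s>0$, whp at least $e^{N(s-o(1))}$ configurations have a deficit vector with $\|d\|=o(1)$.
\end{proposition}

We fix $T$ and drop the error term in \eqref{eq.dec}. Let $\Pi_T$ be the projection of $L^2$ on $\operatorname{span}(e_1,\dots,e_T)$. We write $o_T(1)$ for errors that vanish when $T\to\infty$ after $N\to\infty$. Examples are $\|m-\Pi_Tm\|_2$ and $\|n-\Pi_Tn\|_2$.

We condition on the vertex variables. Only the finite list $S=(\omega,h,m,n,(e_a,\xi_a,\bar\xi_a)_{a\le T})$ matters, and we may assume that its empirical distribution converges together with all moments. Two elementary facts will be used.

First, suppose that constraints at different vertices are independent and have log-probabilities bounded by $C(1+|S_j|^2)$ in absolute value. Then allowing them to hold approximately costs a factor $e^{o(N)}$ in the Gaussian probabilities below. Indeed there are $e^{o(N)}$ exceptional sets, each carries $o(N)$ of the log-probability, and the remaining terms are continuous in the tolerance.

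Second, the Gibbs variational principle and subadditivity of entropy give, for any class $\mathcal C$ of configurations and any numbers $l_j$,
\begin{equation}
\label{eq.gibbs}
\ln\sum_{\sigma\in\mathcal C}e^{\sum_j(1-\sigma_j)l_j}\le\sum_j\bigl[\ent(x_j)+(1-x_j)l_j\bigr]
\end{equation}
for some $x$ in the convex hull of $\mathcal C$. The same holds for pairs of configurations, with four states per vertex.

\subsection{Upper bound}

\emph{The conditional first moment.} For a configuration $\sigma$ let $\rho v'=\|P\sigma\|^2$ and $\cV=\operatorname{span}(e_1,\dots,e_T,\sigma)$. The estimate \eqref{eq.small} below shows that $v'$ is close to $1$ for every $\sigma$. By \eqref{eq.one},
\[
Pg'P\sigma=\chi P\sigma+\sqrt{\rho v'}\,X^\perp ,
\]
with $\chi$ independent of $X^\perp$. It suffices to count configurations with $|\chi|\le3$. Choose $\psi=(v\Pi_Tn-uP\sigma)/\sqrt{v'}\in\cV$. At an empty vertex $P\sigma$ agrees with $-(\sigma-P\sigma)$. So at empty vertices $y=\omega'+\sqrt{v'}(X^\perp+\psi)$, where
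\begin{equation}
\label{eq.omega}
\sqrt\rho\,\omega'=\sum_{a\le T}\bigl(\langle e_a,\sigma\rangle\xi_a+\langle\bar\xi_a,\sigma\rangle e_a\bigr)
-\sqrt\rho\,v\Pi_Tn-(\chi+\sqrt\rho\,u)(\sigma-P\sigma).
\end{equation}

Divide the pairs $(\sigma,\chi)$ into $e^{o(N)}$ classes on which $\langle e_a,\sigma\rangle$, $\langle\bar\xi_a,\sigma\rangle$ and $\chi$ vary by $o(1)$. Apply \eqref{eq.up} and \eqref{eq.gibbs} to the class that contributes most. Pass to a subsequence along which $\chi$ and the empirical distribution of $(S_j,x_j)$ converge. The limit defines a random variable $x\in[0,1]$ with $\E x=\rho$, on an extension of the space of Lemma~\ref{lem.space}. Put
\[
\alpha=\Pi_T(x-m),\qquad \bar\alpha=\Pi_T\bar\Lambda^*(x-m),\qquad
\chi_*=-(1+\eta)\sqrt\rho\,u,\qquad \Delta=\chi-\chi_* .
\]
By \eqref{eq.tap}, \eqref{eq.ons} and \eqref{eq.omega}, up to errors $o_T(1)$ in $L^2$ we have $\omega'=\omega+D$ and
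\[
D=\rho^{-1/2}\bigl[\Lambda\alpha+\bar\alpha+\eta\sqrt\rho\,u\alpha-\Delta(m+\alpha)\bigr],\qquad
v'=v-\rho^{-1}(2\E m\alpha+\E\alpha^2).
\]
We take these formulas as the definitions of $D$ and $v'$ from now on. The exponential growth rate of the conditional first moment is at most $\Psi+o_T(1)$, where
\begin{equation}
\label{eq.Psi}
\Psi=\E\ent(x)+\E(1-x)\ell(\omega+D,v')+\frac{\rho rv^2}{2v'}+\frac{\rho u^2}2-\frac{\chi^2}{2(1+\eta)} .
\end{equation}
The error is uniform in $x$ and $\chi$, because $\partial_\omega\ell$ grows at most linearly and $\partial_v\ell$ at most quadratically. If $\eta=-1$, then $\chi=\Delta=0$ and the last term is read as zero.

\emph{Entropy controls the perturbation.} Let $I=\E\,\mathrm{KL}(x\|m)$, where $\mathrm{KL}$ is the binary relative entropy. We have
\[
I\le\E x\ln\frac1m+\E\ln\frac1{1-m}\prec\rho .
\]
From $\mathrm{KL}(x\|m)\ge(x-m)^2/(2\max(x,m))$ and H\"older's inequality we get, for $Y\prec B$,
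\begin{equation}
\label{eq.pinsker}
|\E(x-m)Y|\le\sqrt{2I\,\E(x+m)Y^2}\prec B\sqrt{\rho I}.
\end{equation}
Take $Y=\alpha$, which is controlled by \eqref{eq.hyper}, and then the Gaussian variable $Y=\bar\Lambda\bar\alpha$. The left sides are $\|\alpha\|_2^2$ and $\|\bar\alpha\|_2^2$. Using \eqref{eq.hyper} once more, we obtain
\begin{equation}
\label{eq.small}
\alpha,\ \bar\alpha,\ v'-v\prec\sqrt{\rho I}\prec\rho,\qquad
D\prec\sqrt I+\sqrt\rho\,|\Delta|\prec\sqrt\rho ,
\end{equation}
uniformly in $T$. In particular Lemma~\ref{lem.der} applies on the whole segment from $(\omega,v)$ to $(\omega+D,v')$.

\emph{Expansion.} We have the identity
\[
\ent(x)+x(\lambda+h)+(1-x)\ell(\omega,v)=\ln z-\mathrm{KL}(x\|m).
\]
By \eqref{eq.tap} and \eqref{eq.ons}, $\E mh=\rho rv-\eta\rho u^2$ and $\E(x-m)h=\rho^{-1/2}\E n\bar\alpha+o_T(1)$. Hence
\begin{equation}
\label{eq.base}
\E\ent(x)+\E(1-x)\ell(\omega,v)=s-\frac{\rho rv}2+\frac{\eta\rho u^2}2-\frac{\E n\bar\alpha}{\sqrt\rho}-I+o_T(1).
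\end{equation}
Let $\simeq$ denote equality up to $\Op(\rho(I+\Delta^2))$. Taylor's formula, together with \eqref{eq.id}, \eqref{eq.ons}, \eqref{eq.pinsker} and \eqref{eq.small}, gives
\begin{align*}
\E(1-x)\bigl[\ell(\omega+D,v')-\ell(\omega,v)\bigr]&\simeq\E nD+\tfrac12(v'-v)(\E\partial_\omega n+\rho r),\\
\rho rv^2/(2v')&\simeq\tfrac12\rho rv-\tfrac12(v'-v)\rho r,\\
\E nD&\simeq\rho^{-1}(\E\partial_\omega n)\,\E m\alpha+\rho^{-1/2}\E n\bar\alpha-\sqrt\rho\,u\Delta,\\
\tfrac12(v'-v)\E\partial_\omega n&\simeq-\rho^{-1}(\E\partial_\omega n)\,\E m\alpha .
\end{align*}
In the third line the term $\eta u\,\E n\alpha$ has cancelled against the second term of $\Lambda^*n$. Finally,
\[
-\frac{\chi^2}{2(1+\eta)}\le-\frac{(1+\eta)\rho u^2}2+\sqrt\rho\,u\Delta-\frac{\Delta^2}4 .
\]
When these relations are inserted into \eqref{eq.Psi}, all the linear terms cancel, and
\[
\Psi\le s-I-\tfrac14\Delta^2+\Op\bigl(\rho(I+\Delta^2)\bigr)+o_T(1)\le s+o_T(1).
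\]
Markov's inequality and $T\to\infty$ prove Proposition~\ref{prop.gauss}(a). \qed

\subsection{Lower bound}

We now assume $s>0$ and define an ideal distribution of a triple $(S,\sigma,X)$. Given $S$, the state $\sigma$ is Bernoulli with mean $m$. Given $S$ and $\sigma$, the variable $X$ is standard normal, conditioned on $X\ge-\kappa$ if $\sigma=0$. Both for this triple and for configurations we write
\[
\delta=\sigma-m,\qquad \psi=(vn-u\delta)/\sqrt v .
\]
Since $\E[X\mid S,\sigma]=(1-\sigma)\sqrt v\,n/(1-m)$, we have
\begin{equation}
\label{eq.orth}
\E[X-\psi\mid S]=0,\qquad \E(X-\psi)\delta=0,\qquad \E\delta^2=\rho v,\qquad \E\psi^2=\rho rv+\rho u^2 .
\end{equation}
For a configuration $\sigma$ put
\[
X_\sigma=\frac{g'\delta-\chi_*\delta}{\sqrt{\rho v}}+\psi .
\]
Let $A_\sigma$ be the event that the empirical distribution of $(S,\sigma,X_\sigma)$ is within quadratic Wasserstein distance $\varepsilon_N$ of the ideal one, where $\varepsilon_N\to0$ sufficiently slowly. Let $\cN=\sum_\sigma\mathbf 1_{A_\sigma}$.

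Suppose that $A_\sigma$ holds and $g'$ has norm at most $3$. By \eqref{eq.orth} and $\E[\delta\mid S]=0$, the products $\langle\delta,e_a\rangle$, $\langle\delta,\bar\xi_a\rangle$ and $\langle g'\delta,e_a\rangle$ are $o(1)$. So \eqref{eq.dec}, \eqref{eq.tap} and \eqref{eq.ons} give
\begin{equation}
\label{eq.ideal}
y=\omega+vn-\eta um+g'\delta/\sqrt\rho+o_T(1)=\omega+\sqrt v\,X_\sigma-\eta u\sigma+o_T(1).
\end{equation}
Such a configuration therefore has $\|d\|=o_T(1)$.

\medskip
\emph{First moment.} By the law of large numbers for independent Bernoulli states with means $m_j$, there are $e^{N(\E\ent(m)-o(1))}$ configurations of size $k$ for which $(S,\sigma)$ has asymptotically the ideal distribution. (The size can be adjusted by changing $o(N)$ states.) Fix one of them and take $\cV=\operatorname{span}(n,\delta)$. By \eqref{eq.one}, the projection of $g'\delta$ on $\cV$ equals $\chi_*\delta+o(1)$ with probability $e^{-N(1+\eta)\rho u^2/2-o(N)}$. This event is independent of the component $\|\delta\|X^\perp$ orthogonal to $\cV$.

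A standard Gaussian vector $X$ satisfies $X_j\ge-\kappa_j$ at all empty vertices with probability $e^{N\E(1-m)\ell+o(N)}$. Conditionally on this, whp $(S,\sigma,X)$ has asymptotically the ideal distribution, and then $X-X^\perp=\psi+o(1)$ by \eqref{eq.orth}. Thus \eqref{eq.low} gives
\begin{equation}
\label{eq.first}
\frac1N\ln\E\cN\ge\E\ent(m)+\E(1-m)\ell+\frac{\rho rv}2-\frac{\eta\rho u^2}2-o(1)=s-o(1),
\end{equation}
where the equality is \eqref{eq.base} with $x=m$.

For the second moment we need only pairs $\sigma,\tau$ for which $A_\sigma$ and $A_\tau$ are non-empty. Let $\delta'$ and $\psi'$ correspond to $\tau$, and let $R=\langle\delta,\delta'\rangle/(\|\delta\|\|\delta'\|)$. Then $\langle\sigma,\tau\rangle=\rho(q+vR)+o(1)$. In particular $R>-1/10$, and $\tau$ occupies $N\rho v(1-R)+o(N)$ vertices that are empty in $\sigma$. As before we divide the pairs into $e^{o(N)}$ classes and assume that all parameters converge.

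\medskip
\emph{Small overlap: $|R|\le1/10$.} Write the compression of $g'$ to the plane $\operatorname{span}(\delta,\delta')$ as $\chi_*\mathrm{Id}+\Delta$. Now $\Delta$ is an operator on the plane, and its Frobenius norm $|\Delta|$ is bounded on $A_\sigma\cap A_\tau$. The symmetric and antisymmetric parts of the compression are independent, with large deviation rates $|\cdot|^2/(2(1\pm\eta))$. A part with zero denominator vanishes identically. So the probability of a given value of $\Delta$, up to $o(1)$, has exponent at most
\begin{equation}
\label{eq.t1}
-(1+\eta)\rho u^2+\sqrt\rho\,u\tr\Delta-\tfrac14|\Delta|^2 .
\end{equation}

Take $\cV=\operatorname{span}(n,\delta,\delta')$, and put $D=\Delta\delta/\sqrt\rho$ and $D'=\Delta\delta'/\sqrt\rho$. On $A_\sigma\cap A_\tau$ the vectors $\delta,\delta',g'\delta,g'\delta'$ are asymptotically orthogonal to $n$. Hence
\[
X_\sigma=X^\perp+\psi+D/\sqrt v+o(1),\qquad X_\tau=X'^\perp+\psi'+D'/\sqrt v+o(1),
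\]
where $X,X'$ are standard Gaussian vectors with correlation $R$, independent of $\Delta$. Since $\langle\psi,\psi'\rangle\to\rho rv+R\rho u^2$, Lemma~\ref{lem.shift} replaces $(X^\perp+\psi,X'^\perp+\psi')$ by $(X,X')$ at the cost of the exponent
\begin{equation}
\label{eq.t2}
\frac{\rho rv}{1+R}+\rho u^2 .
\end{equation}

The constraints at different vertices are now independent. Let $\Phi_R$ be the bivariate normal distribution function with correlation $R$, and put $J(\omega)=\ln\Phi_R(\kappa,\kappa)-2\ln\Phi(\kappa)$. Both $\Phi$ and $\Phi_R$ are log-concave \cite{Pre}. So the log-probability of the constraints at one vertex is at most its linearization in $(D,D')$, which is
\begin{equation}
\label{eq.t3}
(1-\sigma)(\ell+D\partial_\omega\ell)+(1-\tau)(\ell+D'\partial_\omega\ell)
+(1-\sigma)(1-\tau)\bigl(J+\tfrac12(D+D')\partial_\omega J\bigr).
\end{equation}

Sum over the pairs of a class by the four-state form of \eqref{eq.gibbs}, and pass to a limiting distribution of $(S,\sigma,\tau)$. Given $S$, both states have mean $m$. By concavity the entropy term is at most $2\E\ent(m)-I$, where $I$ now denotes the mutual information of $\sigma$ and $\tau$ given $S$.

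Let $x=\operatorname{Cov}(\sigma,\tau\mid S)$, so that $\E x=\rho vR$. Looking only at the event $\sigma=\tau=1$ shows that $I\ge\E\,\mathrm{KL}(m^2+x\|m^2)\ge\E x^2/(2m)$. Consequently
\begin{equation}
\label{eq.pinsker2}
\rho R^2\le3I,\qquad |\E xY|\prec B\sqrt{\rho I}\quad\text{for }Y\prec B .
\end{equation}
We also use the classical identity
\begin{equation}
\label{eq.plackett}
\partial_R\Phi_R(\kappa,\kappa)=\frac{e^{-\kappa^2/(1+R)}}{2\pi\sqrt{1-R^2}} .
\end{equation}
The derivatives of $\ln\Phi_R(\kappa,\kappa)$ are polynomially bounded in $\omega$, being sums of cumulants of polynomials under a Gaussian law restricted to a quadrant. Since $2/1.1>1.8$, the proof of Lemma~\ref{lem.der} and \eqref{eq.plackett} give
\[
J=R\,\varphi(\kappa)^2/\Phi(\kappa)^2+\Op(\rho^{1.8}R^2),\qquad J,\ \partial_\omega J\prec\rho^{1.8}|R| .
\]

We can now average \eqref{eq.t3}. Given $S$, the variables $(1-\sigma)(1-\tau)$, $(1-\sigma)\delta$ and $(1-\sigma)\delta'$ have means $(1-m)^2+x$, $-m(1-m)$ and $-x$. Also $(1-m)\varphi(\kappa)/\Phi(\kappa)=\sqrt v\,n$. In the basis $(\delta,\delta')$ the entries of $\Delta$ are $O(|\Delta|)$. In particular $|D|+|D'|=O(|\Delta|m/\sqrt\rho)$ where $\sigma=\tau=0$. With \eqref{eq.pinsker2} we find
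\begin{align*}
\E(1-\sigma)(1-\tau)J&=R\rho rv+\Op(\rho^{0.8}I),\\
\E\bigl[(1-\sigma)D+(1-\tau)D'\bigr]\partial_\omega\ell&=-\sqrt\rho\,u\tr\Delta+\Op(\rho\sqrt I\,|\Delta|),\\
\E(1-\sigma)(1-\tau)(D+D')\partial_\omega J&=\Op(\rho^{1.8}\sqrt I\,|\Delta|).
\end{align*}

Add the entropy term, \eqref{eq.t1}, \eqref{eq.t2} and the mean of \eqref{eq.t3}. The traces cancel, and
\[
\rho rv\bigl(R+(1+R)^{-1}\bigr)=\rho rv+\Op(\rho I).
\]
By the equality in \eqref{eq.first}, the total exponent is at most
\[
2s-I-\tfrac14|\Delta|^2+\Op\bigl(\rho^{0.8}(I+|\Delta|^2)\bigr)\le2s .
\]
So these pairs contribute at most $e^{N(2s+o(1))}$ to $\E\cN^2$.

\medskip
\emph{Large overlap: $R\ge1/10$.} We fix $\sigma$ and a value of $g'\delta$ for which $A_\sigma$ holds. We shall show that the conditional expected number of $\tau$ for which $A_\tau$ holds is at most $e^{N(s+o(1))}$. By $\binom{N}{i}\le(eN/i)^i$, the number of candidates $\tau$ has exponent at most
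\begin{equation}
\label{eq.count}
\rho v(1-R)\Bigl(L+2+2\ln\frac1{v(1-R)}\Bigr)\le\rho\sqrt{1-R}\,(0.95L+3).
\end{equation}
This settles the case $R\to1$, so let the limit of $R$ be smaller than $1$.

Put $\hat\delta=\delta/\|\delta\|$ and write $\delta'/\|\delta'\|=R\hat\delta+\sqrt{1-R^2}\,e$, with $e$ a unit vector orthogonal to $\delta$. Conditionally on $g'\delta$,
\[
g'e=X^\perp+a\hat\delta+a'e ,
\]
where $X^\perp$ is a fresh standard Gaussian vector projected off the plane. The numbers $a-\eta\langle e,g'\hat\delta\rangle$ and $a'$ are centered normal with variance at most $2/N$. On $A_\sigma$ we have $\|g'\hat\delta\|\le2$. Hence $|a|,|a'|\le3$, except with probability $4e^{-N/4}$, which is negligible against \eqref{eq.count}.

At vertices empty in both configurations, $\delta=\delta'=-m$. There $|\hat\delta|$ and $|e|$ are at most $(1+o(1))m/\sqrt{\rho v}$. Also $X_\sigma-g'\delta/\sqrt{\rho v}$ and $X_\tau-g'\delta'/\sqrt{\rho v}$ are equal there to one function $\psi_0\prec\rho$ of $S$. Thus at these vertices
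\[
X_\tau\le RX_\sigma+\sqrt{1-R^2}\,(X^\perp+\psi_1)+o(1),\qquad \psi_1=|\psi_0|+7m/\sqrt\rho\prec\sqrt\rho .
\]
By \eqref{eq.up} with zero shift we may replace $X^\perp$ by $X$. Let $\pi_j$ be the probability that
\[
RX_{\sigma,j}+\sqrt{1-R^2}\,(X_j+\psi_{1,j})<-\kappa_j .
\]
The event $A_\tau$ requires that $X_\tau\ge-\kappa$ hold approximately at these vertices. We use $1-\pi_j\le e^{-\pi_j}$, and we account for the vertices occupied only in $\tau$ by $\pi_j\le1$. The conditional probability of $A_\tau$ then has exponent at most
\begin{equation}
\label{eq.cond}
-\E(1-\sigma)\pi+\rho(1-R),
\end{equation}
where the expectation is under the ideal distribution.

Let $Z,Z'$ be standard normal with correlation $R$. For $\kappa\ge1$, \eqref{eq.plackett} gives
\[
\Prob(Z\ge-\kappa>Z')=\int_0^{\sqrt{1-R}}\frac{e^{-\kappa^2/(2-t^2)}}{\pi\sqrt{2-t^2}}\,dt\ge\sqrt{1-R}\;\Phi(\kappa)\Phi(-\kappa),
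\]
because the integrand decreases on $[0,1]$ and the upper limit $1$ corresponds to $R=0$. Lowering the bound on $Z'$ by $\sqrt{1-R^2}\,\psi_1$ reduces this probability by at most $\sqrt{2(1-R)}\,\psi_1\varphi(\kappa)$. Multiply by $(1-m)/\Phi(\kappa)$ and average over the event $\kappa\ge1$, whose complement has probability $O(\rho^2)$. We obtain
\[
\E(1-\sigma)\pi\ge\sqrt{1-R}\,\bigl(\Phi(-K)-\Op(\rho^{3/2})\bigr).
\]
By \eqref{eq.sapprox} and $s>0$, the sum of \eqref{eq.count} and \eqref{eq.cond} is at most
\[
\sqrt{1-R}\,\bigl(0.95\rho L+5\rho-\Phi(-K)\bigr)\le\sqrt{1-R}\;s\le s .
\]
So these pairs contribute at most $e^{N(s+o(1))}\E\cN$ to $\E\cN^2$.

\medskip
\emph{Conclusion.} The two overlap bounds and \eqref{eq.first} give $\E\cN^2\le e^{o(N)}(\E\cN)^2$. By the Paley--Zygmund inequality, $\cN\ge e^{N(s-o(1))}$ with probability at least $e^{-o(N)}$. This remains true if we also require $g'$ to have norm at most $3$.

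Fix $\epsilon\in(0,s)$, and let $Y$ be the $\lceil e^{N(s-\epsilon)}\rceil$-th smallest value of $\|d\|$ over all configurations. By \eqref{eq.ideal}, $Y\le o_T(1)$ with probability at least $e^{-o(N)}$. Each $\|d\|$, and hence $Y$, is an $O(N^{-1/2})$-Lipschitz function of the standard normal variables that generate $g'$. Gaussian concentration shows that whp $Y\le o_T(1)+o(1)$. Letting $T\to\infty$ and $\epsilon\to0$ proves Proposition~\ref{prop.gauss}(b). \qed

\section{Application: Weighted random graphs}
\label{sec.app}

\subsection{Universality}

We return to the matrix $G$ of \eqref{eq.scale}.

\begin{proposition}
\label{prop.univ}
Let $K_0\le K\le\rho^{-1/4}$, and consider configurations of a given size $k=\rho N+o(N)$.

(a) If $K_N\to K$, whp at most $e^{N(s+o(1))}$ of them satisfy \eqref{eq.constr} at level $K_N$.

(b) If $s>0$, whp at least $e^{N(s-o(1))}$ of them have $\sum_j\min(d_j^2,1/b)=o(N)$ at level $K$.
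\end{proposition}

\begin{proof}
Put $M=b^{-1/2}$. Let $V$ be a $C^3$ function that vanishes on $(-\infty,0]$, with $0\le V''\le1$ and $|V'''|\le C$. We take $V''$ to be a fixed positive function on $(0,1)$, equal to $1$ on $[1,M]$, and zero beyond $M+1$. Then $V(x)\le x^2/2$, $|V'|\le M+1$ and $V'^2\le2V$. For $G$ or $g$ define
\[
H_j=V(d_j),\qquad H=\sum_jH_j,\qquad Z(\beta)=\sum_\sigma e^{-\beta H}.
\]
The diagonal entries of the matrix do not enter. We claim that, for fixed $\beta$, the two values of $N^{-1}\ln Z(\beta)$ differ by $o(1)$ in probability. Constants below may depend on $\beta$ and $\rho$.

Take the two entries of each pair $\{i,j\}$ from $G$ with probability $t$ and from $g$ otherwise, independently for different pairs. Regard $\ln Z$ as a function of the entries $x\in\mathbb R^2$ of one pair. Put $\Theta(x)=1+\langle H_i+H_j\rangle_\beta$, where the bracket is the Gibbs average. The first derivatives of $H$ are at most $C\min(M,\sqrt{H_i+H_j})$, and the second and third derivatives are bounded. Hence
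\[
|\nabla\ln Z|^2+|\nabla^2\ln Z|\le C\Theta,\qquad |\nabla^3\ln Z|\le CM\Theta,\qquad |\nabla\ln\Theta|\le CM .
\]

The Gibbs average of $H$ is at most its uniform average, whose expectation is $O(N)$. The ensemble is invariant under permutations of the vertices, so $\E\Theta(x)\le C$. Now $\Theta(x)=\Theta(0)e^{O(M|x|)}$, the variable $\Theta(0)$ is independent of $x$, and $MN^{-1/2}\le Mb\to0$. Therefore $\E\Theta(0)\le C$.

For both kinds of entries $\E|x|^3e^{CM|x|}\le Cb/N$. Their means and variances agree, and their covariances differ by $(\eta_N-\eta)/N$. Expanding around $x=0$ and summing over the pairs gives
\[
\Bigl|\frac{d}{dt}\E\ln Z\Bigr|\le CN\bigl(|\eta_N-\eta|+Mb\bigr)=o(N).
\]
The gradient bound and the Efron--Stein inequality give $\operatorname{Var}\ln Z\le CN$. This proves the claim, which then also holds if $\beta\to\infty$ sufficiently slowly.

For such $\beta$, the configurations with $H>N/\sqrt\beta$ contribute at most $2^Ne^{-N\sqrt\beta}$ to $Z(\beta)$. The others have $H=o(N)$. So they satisfy \eqref{eq.constr} approximately and have $\sum_j\min(d_j^2,M^2)=o(N)$. Conversely, any configuration has $H\le N\|d\|^2/2$.

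Proposition~\ref{prop.gauss} thus gives $Z(\beta)\le e^{N(s+o(1))}$ whp, and also $Z(\beta)\ge e^{N(s-o(1))}$ if $s>0$. These bounds hold first for $g$ and then, by the claim, for $G$. The upper bound implies (a), since the configurations counted there have $\|d\|\le|K_N-K|$. The lower bound implies (b).
\end{proof}

\subsection{Satisfying the remaining vertices}

\begin{proposition}
\label{prop.repair}
If $K_*<K<\rho^{-1/4}$ and $k=\rho N+(K+o(1))W$, then whp $\Omega(k)\ge e^{N(s(K)-o(1))}$.
\end{proposition}

\begin{proof}
Choose $K'\in(K_*,K)$, and put $a=(K-K')/3$ and $k'=\lceil\rho N+(K'+2a)W\rceil$. We shall construct many sets of size $k'$ such that $y_j\ge-K'-2a$ at all but $o(W)$ empty vertices. By \eqref{eq.constr}, each empty vertex obeying this inequality receives a weight of at least $\theta$. We then add the exceptional vertices, and arbitrary further ones, to obtain a dominating set of size $k$.

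Fix a small $\varepsilon>0$. Let $\varepsilon_t=2^{-t}\varepsilon$, and let $t_*$ be the first $t$ with $\varepsilon_t\le b$. For $0\le t<t_*$ reserve a block of $4N_t$ vertices, where $N_t=\lceil A\varepsilon_tN\rceil$ and $A=2\cosh^23$. The other $N'$ vertices form the main part.

Apply Proposition~\ref{prop.univ}(b) to the main part, at level $K'$ and with sets of size $k'-3\sum_tN_t$. Their density tends to a number $\rho'<\rho$, which approaches $\rho$ as $\varepsilon\to0$. Returning to the normalization \eqref{eq.scale} multiplies $y$ by a positive factor smaller than $1$, which does not increase the deficits. By continuity of $s$ we obtain whp a family of $e^{N(s(K')-o_\varepsilon(1))}$ starting sets with $\sum_j\min(d_j^2,1/b)=o(N)$. This family depends only on the edges inside the main part.

Fix a starting set $\Gamma$. Declare exceptional the $o(Nb)$ empty vertices of the main part with $d_j^2>1/b$, and call its other empty vertices \emph{active}. We extend $\Gamma$ one block at a time. Before stage $t$, deficits are measured at the level $K'+\sum_{t'<t}\varepsilon_{t'}^{1/10}$, and we maintain
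\begin{equation}
\label{eq.inv}
\sum_{j\ \text{active}}d_j^2\le N\varepsilon_t^2 .
\end{equation}
Stage $t$ has three steps.
\begin{enumerate}
\item[(1)] Declare exceptional, and no longer active, the active vertices with $d_j>\varepsilon_t/b$. There are at most $Nb^2$ of them.
\item[(2)] Reveal the edges between block $t$ and $\Gamma$. By Chebyshev's inequality, each vertex of the block has $y_j\ge-K'$ with probability at least $3/4$, independently. Except with probability exponentially small in $N_t$, we can select $2N_t$ such vertices. Group them in pairs, and add the other $2N_t$ vertices of the block to $\Gamma$.
\item[(3)] For each pair $(i,i')$ put $B_j=G_{ji}-G_{ji'}$ and $Y=\varepsilon_t^{-1}\sum_{j\ \text{active}}d_jB_j$, using the active vertices and deficits left by step (1). Add $i$ to $\Gamma$ with probability $(1+\tanh Y)/2$, and add $i'$ otherwise. The other vertex of the pair becomes active at the end of the stage.
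\end{enumerate}

The edges used in step (3) have not been looked at before. Fix an active $j$ and write $Y=Y_j+d_jB_j/\varepsilon_t$. Then $Y_j$ is independent of $B_j$, and $\E Y_j^2\le2$ by \eqref{eq.inv}. Also $|d_jB_j/\varepsilon_t|\le1$, $\E B_j=0$ and $\E B_j^2=2/N$. The expected contribution of one pair to $\sqrt\rho\,y_j$ is therefore
\[
\tfrac12\E B_j(\tanh Y-\tanh Y_j)\ge\frac{\Prob(|Y_j|\le2)}{2\cosh^23}\cdot\frac{2d_j}{N\varepsilon_t}\ge\frac{d_j}{AN\varepsilon_t}.
\]
So the increment of $y_j$ during the stage has mean at least $d_j$.

This increment is a sum of $3N_t$ independent terms, each bounded by $Cb$ and of second moment at most $C/N$, where $C$ depends only on $\rho$. Its sixth central moment is thus at most $C(\varepsilon_t^3+\varepsilon_tb^4)\le C'\varepsilon_t^3$. The same conclusions hold for a newly active vertex. Indeed its deficit before the stage is zero, and its increment comes from edges inside the block, which were not used in any choice.

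The new deficit of an active vertex is at most the excess of the absolute centered increment over $\varepsilon_t^{1/10}$. Its second moment is therefore at most $C'\varepsilon_t^{3-4/10}$. By Markov's inequality \eqref{eq.inv} passes to stage $t+1$, except with probability $O(\varepsilon_t^{3/5})$. Since $N_t\ge\sqrt N$ and $t_*=O(\ln N)$, all stages succeed with probability $1-O(\varepsilon^{3/5})-o(1)$.

At the end $|\Gamma|=k'$, and the level is at most $K'+a$ if $\varepsilon$ is small. We declare exceptional the active vertices with $d_j>a$, of which there are at most $Nb^2/a^2$. The total number of exceptional vertices is
\[
o(Nb)+O\bigl(Nb^2\ln(1/b)\bigr)=o(W),
\]
as required.

By Markov's inequality, with probability $1-O(\varepsilon^{3/5})-o(1)$ the construction succeeds for at least half of the starting sets. On the main part the final set differs from its starting set in $o(N)$ vertices, so each final set is obtained at most $e^{o(N)}$ times. Now let $\varepsilon\to0$ and then $K'\to K$.
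\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Part (ii) follows from \eqref{eq.constr} and Propositions~\ref{prop.univ}(a) and \ref{prop.repair}. In particular, whp $\gamma\le\rho N+KW$ for every fixed $K>K_*$.

If $K_0\le K<K_*$, then $s(K)<0$. Proposition~\ref{prop.univ}(a) shows that whp there is no dominating set of size $\lceil\rho N+KW\rceil$, and hence none of smaller size. This proves part (i).
\end{proof}

\section{Outlook}
\label{sec.conc}

In this paper we proved that the RS entropy of generalized dominating sets is exact down to its zero, when the degree diverges and the relative threshold $\rho$ is small. After rescaling, the distribution of the weights enters only through the correlation $\eta$.

Smallness of $\rho$ was used to make the message-passing iteration contract and to let the entropy dominate the error terms in both moments. It would be interesting to know whether the formula holds for every $\rho<1$. Our theorem does not determine the MDS density at a fixed degree, such as the value $c=10$ studied numerically in \cite{XZ}, and we have not proved that the finite-degree cavity equations converge to Eq.~\eqref{eq.rs}.

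The repair procedure of Sec.~\ref{sec.app} is efficient, but its starting sets come from a second moment argument. The theorem therefore gives no algorithm for constructing a minimum set. It does give the exact second-order value against which belief-propagation-guided decimation can be measured on graphs of large degree.

\end{document}
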